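\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Error Bound\\ for the Power Graph Fused Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the mean-square error bound of Wei, Madrid-Padilla and Sharpnack for total variation denoising on the Cartesian square of an arbitrary graph.
Their proof passes to a 2D grid and invokes a spectral estimate for the pseudoinverse of its incidence matrix.
We instead use one telescoping sum to split the centered noise into a part with small interval sums in every column and a part with small interval sums in every row.
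Summation by parts then gives the bound.
The constants are explicit, and the dependence on the number of connected components improves from quadratic to linear.
\end{abstract}

\section{Introduction}

Total variation (TV) denoising \cite{rof} estimates an image by penalizing the differences between neighboring pixels.
The power graph fused lasso (PGFL) of Wei, Madrid-Padilla and Sharpnack \cite{wms} does the same for a matrix whose rows and columns are indexed by the vertices of a graph $G$.
Their main theorem says that the error bound known for images, where $G$ is a chain, holds for every connected $G$, and holds with an extra term for disconnected $G$.
This paper proves that theorem using only block averages, the Pythagorean theorem, and the subGaussian tail bound.

\subsection{Methodological overview: sharing the noise between rows and columns}

{\bf The estimator.}
Fix a non-random graph $G=(V,E)$ with $n\ge2$ vertices and $q$ connected components.
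Let $\nabla$ be its incidence matrix, so that $\|\nabla x\|_1=\sum_{\{i,j\}\in E}|x_i-x_j|$.
For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\langle\cdot,\cdot\rangle$ is the inner product of the Frobenius norm $\|\cdot\|_F$.
Given $A\in\mathbb R^{n\times n}$, the PGFL is
\begin{equation}
\label{eq:pgfl}
\hat P:=\operatorname*{arg\,min}_{P\in\mathbb R^{n\times n}}\ \|A-P\|_F^2+\lambda\TV(P),
\qquad \TV(P):=\|\nabla P\|_1+\|\nabla P^\top\|_1 .
\end{equation}
Write $P_0=\mathbb EA$ and $R=A-P_0$.
When the entries of $R$ are independent and subGaussian, Theorem~1 of \cite{wms} asserts that for a suitable $\lambda$ the mean-square error (MSE) satisfies
\begin{equation}
\label{eq:wms}
\frac1{n^2}\|\hat P-P_0\|_F^2
=O_{\mathbb P}\left(\frac{q^2\log q}{n^2}+\frac{q^2\|\hat P-P_0\|_\infty\log n}{n}+\frac{\log n}{n^2}\TV(P_0)\right).
\end{equation}
A remark there adds that the middle term is not needed when $G$ is connected.

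{\bf Noise splitting.}
The penalty has a column part and a row part.
By summation by parts, the column part absorbs any noise whose columns sum to zero and have small sums over intervals of a depth-first ordering.
The interval sums of $R$ itself can be as large as $\sqrt n$, which is too large.
We will write $R$, less its grand mean, as $U+W^\top$, where the columns of both $U$ and $W$ have interval sums of size $O(\log n)$.
The column part of the penalty then pays for $U$, and the row part pays for $W^\top$.

\subsection{Related Work and Contributions}

MSE bounds for TV denoising usually start from a basic inequality, which reduces the problem to bounding $\langle R,X\rangle$ in terms of the variation of $X$ (see \cite{wang}).
H\"utter and Rigollet \cite[Proposition~4]{hr} did this for the 2D grid.
Using the eigenvalues and eigenvectors of its Laplacian, they showed that the pseudoinverse of its incidence matrix has columns of norm $O(\sqrt{\log n})$.
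They also note that a known bound on Haar coefficients gives the rate with an additional logarithmic factor.
Later analyses of the grid obtain finer information with heavier tools.
These include Gaussian widths of tangent cones \cite{cg} and, in \cite{zhang}, the lattice animal estimate of Ding and Wirth \cite{dw}, which has order $(\log n)^{3/4}$ for Gaussian noise.

The only earlier proof of \eqref{eq:wms} that we know is the one in \cite{wms}.
It cuts the matrix into $q^2$ blocks, one for each pair of components.
It then compares the variation on each block with the variation on a grid, through the depth-first search (DFS) lemma of Madrid Padilla et al.\ \cite[Lemma~1]{dfs}, and applies the spectral estimate of \cite{hr}.

{\bf Contribution 1.}
We prove \eqref{eq:wms} with no comparison to a grid, no pseudoinverse, no spectral estimate, and no decomposition into pairs of components.
The only variance calculation is the one-line sum \eqref{eq:variance}.

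Several of our ingredients are borrowed.
We keep the basic inequality and the union bound used in \cite{hr,wms}, and the idea of numbering the vertices by DFS comes from \cite{dfs}.
Expanding a signal on a tree in indicators of subtrees is standard (see, for example, \cite{ovdg}).
Our telescoping sum is a Haar version of the paraproduct decomposition \cite{bony}.
Balancing mass horizontally and vertically at dyadic scales, so that the scales add in variance, goes back to the optimal matching argument of Ajtai, Koml\'os and Tusn\'ady \cite{akt}.
What we add is the observation that this splitting controls all interval sums, and so applies directly to any graph.

{\bf Contribution 2.}
The same argument gives a finite-sample inequality with explicit constants.
It removes the first term of \eqref{eq:wms} and replaces $q^2$ by $q$ in the second.

\section{Method}

\subsection{Numbering the vertices}
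\label{sec:dfs}

Run DFS on the components of $G$ in turn, and number the vertices $1,\dots,n$ in the order in which they are first visited.
This permutes the rows and columns of $A$, $P_0$ and $\hat P$ in the same way, so it loses no generality.
The search produces a spanning forest with $q$ roots.
Let $T_v$ consist of $v$ and its descendants in this forest.
The search visits all of $T_v$ before it backs out of $v$, so \emph{each $T_v$ is an interval of $\{1,\dots,n\}$}.

We write $\one_I$ for the indicator vector of a set $I$, $\one$ for the all-ones vector, and $e_k$ for the $k$th coordinate vector.

\subsection{Splitting the noise}

Let $J=\lfloor\log_2n\rfloor$.
For each level $j=0,\dots,J$, cut $\{1,\dots,n\}$ after every positive multiple of $2^j$ that is at most $n-2^j$.
The resulting blocks have lengths in $[2^j,2^{j+1})$.
Let $M_j$ be the orthogonal projection that averages a vector over each of these blocks.
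Then $M_0$ is the identity and $M_J=\one\one^\top/n$.

Every cut at level $j\ge1$ is also a cut at level $j-1$, so $M_iM_j=M_{\max(i,j)}$.
Hence the differences $D_j:=M_{j-1}-M_j$, for $1\le j\le J$, are orthogonal projections, and
\begin{equation}
\label{eq:orth}
D_iD_j=0\quad(i\ne j),\qquad D_jM_j=0,\qquad \one^\top D_j=0 .
\end{equation}
Now sum the identity
\[
M_{j-1}RM_{j-1}-M_jRM_j=D_jRM_{j-1}+M_jRD_j
\]
over $j=1,\dots,J$.
With $Z:=\frac1n\sum_{i,k}R_{i,k}$, the result is
\begin{equation}
\label{eq:split}
R=\frac Zn\,\one\one^\top+U+W^\top,
\qquad U:=\sum_{j=1}^JD_jRM_{j-1},
\qquad W:=\sum_{j=1}^JD_jR^\top M_j .
\end{equation}
By \eqref{eq:orth}, every column of $U$ and of $W$ sums to zero.

\section{Theory}

We state a finite-sample inequality first, and then deduce \eqref{eq:wms} from it.
Both proofs are in the Appendix.

\subsection{Guarantees for an arbitrary graph}

A random variable $Y$ is subGaussian$(\sigma^2)$, with $\sigma>0$, if $\mathbb Ee^{sY}\le e^{s^2\sigma^2/2}$ for all real $s$.
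For centered variables, the other usual definitions differ from this one by a constant factor in $\sigma$.

\begin{theorem}[Finite-sample bound for the PGFL]
\label{thm:main}
Let $G$ have $n\ge2$ vertices and $q$ connected components, and let the entries of $R=A-P_0$ be independent and subGaussian$(\sigma^2)$.
Put $Z=\frac1n\sum_{i,k}R_{i,k}$.
If $\lambda\ge10\sigma\log n$, then with probability at least $1-4/n$ the estimator \eqref{eq:pgfl} satisfies
\[
\|\hat P-P_0\|_F^2\le2|Z|\,\|\hat P-P_0\|_F+4\lambda n(q-1)\|\hat P-P_0\|_\infty+2\lambda\TV(P_0).
\]
\end{theorem}

In the next statement $\sigma$ is fixed, while $G$, $q$ and $P_0$ may vary arbitrarily with $n$.

\begin{corollary}
\label{cor:rate}
Under the conditions of Theorem~\ref{thm:main}, let $10\sigma\log n\le\lambda=O(\log n)$.
Then
\begin{equation}
\label{eq:general}
\frac1{n^2}\|\hat P-P_0\|_F^2
=O_{\mathbb P}\left(\frac{q\,\|\hat P-P_0\|_\infty\log n}{n}+\frac{\log n}{n^2}\TV(P_0)\right),
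\end{equation}
and in particular \eqref{eq:wms} holds.
If $G$ is connected, then also
\begin{equation}
\label{eq:connected}
\frac1{n^2}\|\hat P-P_0\|_F^2
=O_{\mathbb P}\left(\frac1{n^2}+\frac{\log n}{n^2}\TV(P_0)\right).
\end{equation}
\end{corollary}

The bound \eqref{eq:connected} is the remark on connected graphs in \cite{wms}, with $\log q$ read as $\log(eq)$, which is what the proof there gives.
The term $n^{-2}$ cannot be dropped.
Adding a constant to $P$ does not change the penalty, so $\hat P$ and $A$ have the same grand mean, and therefore $\|\hat P-P_0\|_F\ge|Z|$.

\subsection{The tuning parameter}

The proof in \cite{wms} chooses $\lambda\asymp\sqrt{\log n\,\log(nq)}$.
Since $1\le q\le n$, this is of order $\log n$, as in Corollary~\ref{cor:rate}.
The statement in \cite{wms} prints $\lambda\asymp\log n\sqrt{\log(nq)}$, with the first logarithm outside the root.
Theorem~\ref{thm:main} covers this larger value too, and gives \eqref{eq:general} and \eqref{eq:connected} with $\lambda$ in place of $\log n$.
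The printed value must be a misprint, because \eqref{eq:wms} itself is false for it, as the following example shows.

Let $G$ be a cycle of even length, let $S_{i,k}=(-1)^{i+k}$, and take $A=P_0=aS$ with $a=(\log n)^{5/4}$.
Each entry of $S$ has four neighbors, all of the opposite sign, so $4\langle S,P\rangle\le\TV(P)$ for every $P$.
If $\lambda\asymp(\log n)^{3/2}$, then $2\lambda\ge a$ for large $n$, and so $2\langle A,P\rangle\le\lambda\TV(P)$.
The objective in \eqref{eq:pgfl} is then at least $\|A\|_F^2+\|P\|_F^2$, which forces $\hat P=0$.
The MSE is $a^2=(\log n)^{5/2}$.
Since $\TV(P_0)=4an^2$, the rate in \eqref{eq:wms} is only of order $(\log n)^{9/4}$.

\section{Conclusion}

The error bound for the PGFL follows from two separate facts.
The first concerns only the graph: its vertices can be numbered so that the descendant sets of a spanning forest are intervals.
The second concerns only the noise: once centered, it can be shared between rows and columns so that every interval sum is $O(\log n)$.
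One factor $\sqrt{\log n}$ comes from the number of dyadic scales, and the other comes from a union bound.

\begin{thebibliography}{99}

\bibitem{akt}
M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady (1984).
On optimal matchings.
\emph{Combinatorica} 4, 259--264.

\bibitem{bony}
J.-M.~Bony (1981).
Calcul symbolique et propagation des singularit\'es pour les \'equations aux d\'eriv\'ees partielles non lin\'eaires.
\emph{Ann.\ Sci.\ \'Ecole Norm.\ Sup.} 14, 209--246.

\bibitem{cg}
S.~Chatterjee and S.~Goswami (2019).
New risk bounds for 2D total variation denoising.
arXiv:1902.01215.

\bibitem{dw}
J.~Ding and M.~Wirth (2023).
Correlation length of the two-dimensional random field Ising model via greedy lattice animal.
\emph{Duke Math.\ J.} 172.

\bibitem{hr}
J.-C.~H\"utter and P.~Rigollet (2016).
Optimal rates for total variation denoising.
\emph{Conference on Learning Theory}.
Numbering as in arXiv:1603.09388.

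\bibitem{dfs}
O.~H.~Madrid Padilla, J.~Sharpnack, J.~G.~Scott and R.~J.~Tibshirani (2018).
The DFS fused lasso: linear-time denoising over general graphs.
\emph{J.\ Mach.\ Learn.\ Res.} 18.

\bibitem{ovdg}
F.~Ortelli and S.~van de Geer (2018).
On the total variation regularized estimator over a class of tree graphs.
arXiv:1806.01009.

\bibitem{rof}
L.~Rudin, S.~Osher and E.~Fatemi (1992).
Nonlinear total variation based noise removal algorithms.
\emph{Physica D} 60, 259--268.

\bibitem{wang}
Y.-X.~Wang, J.~Sharpnack, A.~Smola and R.~J.~Tibshirani (2016).
Trend filtering on graphs.
\emph{J.\ Mach.\ Learn.\ Res.} 17.

\bibitem{wms}
S.~Wei, O.~H.~Madrid-Padilla and J.~Sharpnack (2018).
Distributed Cartesian power graph segmentation for graphon estimation.
arXiv:1805.09978.

\bibitem{zhang}
T.~Zhang (2026).
Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising.
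arXiv:2611.40270.

\end{thebibliography}

\newpage
\section{Appendix for ``A Short Proof of the Error Bound for the Power Graph Fused Lasso''}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Number the vertices as in Section~\ref{sec:dfs}, and split $R$ as in \eqref{eq:split}.

\medskip\noindent
\emph{Step 1: the interval sums are small.}
Fix an interval $I$ and a column index $k$.
The vector $\one_I$ is constant on all but at most two blocks of level $j$.
If $I$ covers a fraction $p$ of a block of length $b$, then that block contributes $bp(1-p)\le b/4<2^{j-1}$ to $\|\one_I-M_j\one_I\|_2^2$.
Also, $\|M_je_k\|_2^2$ is the reciprocal of the length of the block containing $k$.
Since $D_j$ is an orthogonal projection with $D_jM_j=0$, we get
\[
\|D_j\one_I\|_2^2\le\|\one_I-M_j\one_I\|_2^2\le2^j,
\qquad \|M_je_k\|_2^2\le2^{-j}.
\]
The sum over $I$ of the $k$th column of $U$ is
\[
\one_I^\top Ue_k=\langle R,B\rangle,
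\qquad B:=\sum_{j=1}^J(D_j\one_I)(M_{j-1}e_k)^\top .
\]
The terms of $B$ are mutually orthogonal by \eqref{eq:orth}, so
\begin{equation}
\label{eq:variance}
\|B\|_F^2=\sum_{j=1}^J\|D_j\one_I\|_2^2\,\|M_{j-1}e_k\|_2^2\le\sum_{j=1}^J2^j\,2^{1-j}=2J\le3\log n .
\end{equation}
By independence, $\langle R,B\rangle$ is subGaussian$(3\sigma^2\log n)$.
As $\lambda/2\ge5\sigma\log n$, the Chernoff bound gives
\[
\mathbb P\left\{|\one_I^\top Ue_k|>\lambda/2\right\}\le2\exp\left(-\tfrac{25}{6}\log n\right)\le2n^{-4}.
\]
The same calculation applies to $W$, with $R^\top$ in place of $R$ and $M_je_k$ in place of $M_{j-1}e_k$.
There are at most $n^2$ nonempty intervals, and $2n$ columns in all.
So with probability at least $1-4/n$,
\begin{equation}
\label{eq:event}
|\one_I^\top u|\le\lambda/2\quad\text{for every interval $I$ and every column $u$ of $U$ or $W$.}
\end{equation}
We work on this event from now on.

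\medskip\noindent
\emph{Step 2: summation by parts.}
Let $u$ be a column of $U$ or $W$, and let $x\in\mathbb R^n$.
Set $d_v=x_v-x_{v'}$ if $v$ has parent $v'$ in the forest, and $d_v=x_v$ if $v$ is a root.
Telescoping along the path from each vertex to its root gives $x=\sum_vd_v\one_{T_v}$, and hence
\[
u^\top x=\sum_vd_v\,\one_{T_v}^\top u .
\]
Each $T_v$ is an interval, so $|\one_{T_v}^\top u|\le\lambda/2$ by \eqref{eq:event}.
The non-roots correspond to distinct edges of $G$, so their values $|d_v|$ add up to at most $\|\nabla x\|_1$.
If $q=1$, the root term vanishes, because $\one^\top u=0$.
If $q\ge2$, there are $q\le2(q-1)$ roots, each with $|d_v|\le\|x\|_\infty$.
In both cases,
\begin{equation}
\label{eq:parts}
2u^\top x\le\lambda\|\nabla x\|_1+2\lambda(q-1)\|x\|_\infty .
\end{equation}

\medskip\noindent
\emph{Step 3: the basic inequality.}
Put $X=\hat P-P_0$.
The first term of \eqref{eq:split} has Frobenius norm $|Z|$.
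Applying Cauchy--Schwarz to it, and \eqref{eq:parts} to each of the $2n$ columns of $U$ and $W$, we obtain
\begin{align*}
2\langle R,X\rangle
&\le2|Z|\,\|X\|_F+2\langle U,X\rangle+2\langle W,X^\top\rangle\\
&\le2|Z|\,\|X\|_F+\lambda\TV(X)+4\lambda n(q-1)\|X\|_\infty .
\end{align*}
The objective in \eqref{eq:pgfl} is no larger at $\hat P$ than at $P_0$, that is,
\[
\|X\|_F^2\le2\langle R,X\rangle+\lambda\TV(P_0)-\lambda\TV(\hat P).
\]
The last two displays and the triangle inequality $\TV(X)\le\TV(\hat P)+\TV(P_0)$ give the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Again put $X=\hat P-P_0$.
The variable $Z$ is subGaussian$(\sigma^2)$, so $Z=O_{\mathbb P}(1)$.
Using $\|X\|_F\le n\|X\|_\infty$ on the right side of Theorem~\ref{thm:main} and dividing by $n^2$ gives \eqref{eq:general}.
If $q=1$, use instead $2|Z|\,\|X\|_F\le2Z^2+\frac12\|X\|_F^2$.
This yields $\|X\|_F^2\le4Z^2+4\lambda\TV(P_0)$ with probability at least $1-4/n$, and \eqref{eq:connected} follows.
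\end{proof}

\end{document}
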